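# The Individual Testing Threshold for Group Testing with Long Runlength Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(k,n,d)$-superimposed code of length $t$ is a $t\times n$ binary matrix in which no column is covered by $k-1$ others, and consecutive 1's of a column have at least $d$ 0's between them. Agarwal *et al.* introduced these codes for Non-Adaptive Group Testing with runlength constraints. We ask at which length such a code can first have more columns than rows, so that pooling beats individual testing. For all $d\ge 3k/2$ we show that this length is $(k-1)d+k^2/2+O(k^{5/3})$. We also show that, for $k\le n\le 8d^2/9$, the minimum length of a $(k,n,d)$-superimposed code is
$$\bigl(1+O(k^{-1/3})\bigr)\min\Bigl\{n,\ \tfrac k2\bigl(d+\sqrt{d^2+2n}\bigr)\Bigr\}.$$
Both upper bounds come from explicit codes based on multiplication by 2 modulo a prime. For the cyclic version of the constraint, the same idea gives an infinite family of exactly optimal codes.

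## I. Introduction

In Group Testing one must find a few positive items in a population of size $n$. A test is applied to a pool of items and reveals whether the pool contains a positive. The subject began with Dorfman's observation that pooling can be cheaper than testing items one at a time [4]; see [5] for a survey.

In Non-Adaptive Group Testing (NAGT) the pools are fixed in advance. They form the rows of a binary matrix whose columns are the items. The standard requirement is that no column be covered by $k-1$ others, which defines the superimposed codes of Kautz and Singleton [6]. Erdős, Frankl and Füredi [7] asked for the least length at which such a code has more columns than rows, and conjectured that it is $(1+o(1))k^2$. After partial results such as [8], [9], this was proved by Huang and Liu [10]. See [11] for the strong form of the conjecture.

Agarwal *et al.* [1], working on DNA-based storage, added the requirement that the 1's of a column be separated by runs of at least $d$ 0's. They showed that length $O(dk\log(n/k)+k^2\log(n/k))$ suffices. Della Fiore, Dalai and Vaccaro [2] improved the coefficients of these two terms, and an efficient randomized construction was given in [3].

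We study the question of Erdős, Frankl and Füredi under this constraint. Let $T(k,d)$ be the least length of a constrained code with more columns than rows. The known results give
$$\max\{1+(k-1)(d+1),\ (1-o(1))k^2\}\ \le\ T(k,d)\ \le\ (k-1)d+(1+o(1))k^2. \tag{1}$$
The lower bounds are from [1] and [10]. For the upper bound, take the Kautz–Singleton code with $q^2$ columns and $k$ groups of $q$ rows, where $q$ is the least prime above $k$. Insert $d$ rows between consecutive groups, and use each new row to test one extra item. The bounds (1) do not say whether the costs $kd$ and $k^2$ add up, or whether only the larger one is paid.

**Our results.** For long runs the costs add up, but the second one is halved. We prove that
$$T(k,d)=(k-1)d+\frac{k^2}{2}+O(k^{5/3})\qquad\text{for all } d\ge 3k/2$$
(Theorem III.5). We then show that the minimum length $t(k,n,d)$ of a code with $n$ columns satisfies
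$$t(k,n,d)=\bigl(1+O(k^{-1/3})\bigr)\min\Bigl\{n,\ \frac k2\bigl(d+\sqrt{d^2+2n}\bigr)\Bigr\} \tag{2}$$
for $k\le n\le 8d^2/9$ (Theorem III.7). If $d$ is sufficiently large in terms of $k$, the range extends to $n\le 3d^2/2$ (Theorem III.10). The lower bounds make no assumption on the column weights. Finally, we find the exact maximum number of columns under the cyclic constraint for an infinite family of parameters (Theorem III.12), and we transfer (2) to arbitrary zero-error NAGT algorithms.

The lower bound uses private subsets, as in [7], [9], [12]. We count only pairs of *consecutive* 1's and weight them by their distance, in the spirit of Lindström's bound for Sidon sets [13]. The construction combines the Erdős–Turán way of laying out residues on a line [14] with the exponential sequences of Welch's Costas arrays [15]. The additional observation is that, with base 2, the gaps between consecutive 1's fill an interval of the least possible length.

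## II. New Lower Bounds

We write $[a,b]$ for $\{a,a+1,\dots,b\}$ and identify a column with the set of rows in which it has a 1. We always assume $k\ge2$. All constants implied by $O(\cdot)$ are absolute.

**Definition II.1** ([1], [2]). Let $k\le n$. A *$(k,n,d)$-superimposed code* of length $t$ is a $t\times n$ binary matrix such that any two elements of a column differ by at least $d+1$, and no column is contained in the union of at most $k-1$ other columns.

**Definition II.2.** We denote by $t(k,n,d)$ the minimum length of a $(k,n,d)$-superimposed code. We denote by $T(k,d)$ the least $t$ for which there is such a code of length $t$ with $n>t$.

The identity matrix shows that $t(k,n,d)\le n$. Given $n$ and $d$, put
$$\rho=\sqrt{d^2+2n}-d,\qquad L=d+\frac\rho2=\frac{d+\sqrt{d^2+2n}}2 .$$
Then $n=\rho L$, and the minimum in (2) is $\min\{n,kL\}$. Moreover, $n\le 3d^2/2$ is equivalent to $\rho\le d$, and $n\le 8d^2/9$ is equivalent to $\rho\le 2d/3$.

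We start with two lemmas of a standard type.

**Lemma II.3.** *Every $(k,n,d)$-superimposed code of length $t$ has a possibly empty set $\mathcal C$ of $n'$ columns, whose union has $t'$ rows, such that $n-n'\le t-t'$ and each of these $t'$ rows lies in at least two columns of $\mathcal C$.*

*Proof.* As long as some row lies in exactly one remaining column, delete that column. Each deletion turns at least one nonzero row into a zero row. ∎

We call $\mathcal C$ the *core*. A pair of rows is *private* if it is contained in exactly one column of the core.

**Lemma II.4.** *Let $x_1,\dots,x_w$ be the elements of a column $\mathbf c\in\mathcal C$, listed in any order, and let $j=w-k$. Then $j\ge0$, and $\mathbf c$ does not contain $j+1$ disjoint non-private pairs. In particular, at most $2j$ of the pairs $\{x_i,x_{i+1}\}$, $1\le i<w$, are non-private.*

*Proof.* Every element of $\mathbf c$ lies in another column. Hence $\mathbf c$ is covered by at most $w$ other columns, and so $w\ge k$.

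Suppose that $\mathbf c$ contains $j+1$ disjoint non-private pairs. Cover each of these pairs, and each remaining element, by one other column. This uses at most $w-(j+1)=k-1$ columns, a contradiction.

Finally, the pairs $\{x_i,x_{i+1}\}$ with $i$ odd are disjoint, and so are those with $i$ even. ∎

We can now prove the main inequality of this section.

**Theorem II.5.** *Suppose that a $(k,n,d)$-superimposed code has length $t<n$. Then, for every integer $h\in[0,d+1]$,*
$$t\ \ge\ 1+(k-1)(d+1+h)-\frac tn\binom{h+1}{2}. \tag{3}$$

*Proof.* By Lemma II.3 we have $n'\ge t'+(n-t)$. Hence the core is nonempty and, since $t'\le t$,
$$n'\ \ge\ t'+(n-t)\frac{t'}{t}=\frac{n\,t'}{t}. \tag{4}$$

For rows $x,y$ with $y-x\ge d+1$, define the *excess* of the pair $\{x,y\}$ as $y-x-d-1$. A pair of excess $s$ has *score* $\max\{h-s,0\}$.

Take a column of the core with elements $x_1<\dots<x_w$, where $w=k+j$. The excesses of its $w-1$ consecutive pairs are nonnegative, and their sum is at most
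$$t-1-(k-1+j)(d+1).$$
By Lemma II.4, at least $w-1-2j=k-1-j$ of these pairs are private. The total score of the private ones is therefore at least
$$(k-1-j)h-(t-1)+(k-1+j)(d+1)=1+(k-1)(d+1+h)-t+j(d+1-h).$$
The last term is nonnegative because $h\le d+1$.

Now sum over the columns of the core. No private pair is counted twice. The pairs with a given smaller element have total score at most $h+(h-1)+\dots+1$, and there are at most $t'$ choices for that element. Thus
$$n'\bigl(1+(k-1)(d+1+h)-t\bigr)\le t'\binom{h+1}{2}.$$
Dividing by $n'$ and using (4) gives (3). ∎

The case $h=0$ is the bound $t\ge\min\{n,\,1+(k-1)(d+1)\}$ of [1]. Other choices of $h$ give the following.

**Corollary II.6.** *If $d\ge k-2$, then $T(k,d)\ge (k-1)d+\binom k2+2$.*

*Proof.* Take $h=k-1$. Since $t/n<1$, inequality (3) gives
$$t>1+(k-1)(d+k)-\binom k2=1+(k-1)d+\binom k2 .\qquad∎$$

**Corollary II.7.** *If $k\le n\le 3d^2/2$, then $t(k,n,d)\ge\min\{n,(k-1)L\}$.*

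*Proof.* Suppose that $t<n$, and take $h=\lfloor\rho\rfloor\le d$. Since $2n=\rho^2+2d\rho$,
$$2\rho(d+1+h)-2n-h(h+1)=(h+1)-(h+1-\rho)^2\ \ge\ 0 .$$
Together with (3), this gives
$$t\cdot\frac{\rho(d+1+h)}{n}\ \ge\ t\Bigl(1+\frac{h(h+1)}{2n}\Bigr)\ >\ (k-1)(d+1+h).$$
Hence $t>(k-1)n/\rho=(k-1)L$. ∎

## III. New Upper Bounds

The proof of Theorem II.5 suggests what a short code should look like. Its columns should have weight $k$, and the columns through a typical row should leave it with gaps $d+1,d+2,\dots$, each used once. To build such codes we need two simple facts.

**Lemma III.1.** *Suppose that $n\ge k$ subsets of $[1,t]$ have size $k$, have all gaps at least $d+1$, and pairwise share at most one element. Then they form a $(k,n,d)$-superimposed code. If their union has fewer than $n$ elements, then $T(k,d)\le t$.*

*Proof.* Any $k-1$ columns cover at most $k-1$ elements of another column. For the second claim, add a column of weight one on each zero row. The result is still a superimposed code, and it has more than $t$ columns. ∎

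For an odd prime $q$ and $z\in\mathbb F_q$, let $\langle z\rangle$ be the representative of $z$ in $[0,q-1]$. Let $\operatorname{ord}_q(2)$ be the multiplicative order of 2 modulo $q$.

**Lemma III.2.** *For every $z\in\mathbb F_q$ we have $|\langle 2z\rangle-\langle z\rangle|\le (q-1)/2$.*

*Proof.* The difference equals $\langle z\rangle$ if $\langle z\rangle\le (q-1)/2$, and it equals $\langle z\rangle-q$ otherwise. ∎

**Theorem III.3.** *Let $q>k$ be a prime, let $m=\operatorname{ord}_q(2)$, and let*
$$D=\max\{d+(q+1)/2,\ 2q-1\}.$$
*For every $N\in[1,D]$ there is a $(k,Nq,d)$-superimposed code of length*
$$t=(k-1)D+N+q\lceil k/m\rceil . \tag{5}$$
*Its columns have weight $k$ and pairwise share at most one row. It has fewer than $k(N+q)$ nonzero rows.*

*Proof.* List the elements of $\mathbb F_q^*$ as $c_0,\dots,c_{q-2}$, one coset of the subgroup generated by 2 after another. Write each coset in the order $\gamma,2\gamma,\dots,2^{m-1}\gamma$. Put $b(i)=\lfloor i/m\rfloor$. The $c_i$ are distinct, and
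$$c_i=2^{\,i-i'}c_{i'}\qquad\text{whenever } b(i)=b(i'). \tag{6}$$

The columns are indexed by $(a,x)\in[0,N-1]\times\mathbb F_q$. Column $(a,x)$ consists of the rows
$$P_i(a,x)=1+a+iD+b(i)\,q+\langle c_ix\rangle,\qquad i\in[0,k-1].$$
All these rows lie in $[1,t]$. For fixed $i$ they take at most $N+q-1$ values, which proves the claim on nonzero rows.

*Gaps.* If $b(i+1)=b(i)$, then $c_{i+1}=2c_i$, and Lemma III.2 gives
$$P_{i+1}(a,x)-P_i(a,x)\ge D-(q-1)/2\ge d+1 .$$
Otherwise the gap is at least $D+q-(q-1)\ge d+1$.

*Intersections.* First note that if $b(i)<b(i')$, then for any two columns
$$P_{i'}(a',x')-P_i(a,x)\ \ge\ D+q-(N-1)-(q-1)>0. \tag{7}$$
Now suppose that columns $(a,x)$ and $(a',x')$ share two rows, say
$$P_i(a,x)=P_{i'}(a',x'),\qquad P_j(a,x)=P_{j'}(a',x'),\qquad i'\ne j'.$$
By (7), $b(i)=b(i')$ and $b(j)=b(j')$. Therefore
$$\begin{aligned}a-a'+(i-i')D&=\langle c_{i'}x'\rangle-\langle c_ix\rangle,\\ a-a'+(j-j')D&=\langle c_{j'}x'\rangle-\langle c_jx\rangle .\end{aligned} \tag{8}$$
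The left sides differ by a multiple of $D$, while the right sides differ by at most $2(q-1)<D$. So $i-i'$ and $j-j'$ have a common value $\sigma$, and the two right sides are equal. Reducing them modulo $q$ and using (6), we get
$$c_{i'}(x'-2^\sigma x)=c_{j'}(x'-2^\sigma x).$$
Since $c_{i'}\ne c_{j'}$, it follows that $x'=2^\sigma x$. Hence $c_{i'}x'=c_ix$, and the first line of (8) reads $a-a'+\sigma D=0$. As $|a-a'|<D$, this forces $\sigma=0$ and $a=a'$, and then $x=x'$.

Thus distinct columns share at most one row, and Lemma III.1 applies. ∎

The last term of (5) is small when 2 has large order. We do not need 2 to be a primitive root. The following bound is enough, and its proof is a classical counting argument (compare [16]).

**Lemma III.4.** *There is an absolute constant $C\ge1$ such that, for every real $x\ge2$, some prime $q$ satisfies*
$$x<q\le x+Cx^{2/3}\qquad\text{and}\qquad\operatorname{ord}_q(2)\ge x^{1/3}/C .$$

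*Proof.* Ingham [17] proved that, for fixed $5/8<\theta<1$, the interval $(x,x+x^\theta]$ contains $(1+o(1))x^\theta/\ln x$ primes. We take $\theta=2/3$.

Every prime $q$ with $\operatorname{ord}_q(2)\le x^{1/3}$ divides
$$\prod_{1\le i\le x^{1/3}}(2^i-1)\ \le\ 2^{(1/2+o(1))x^{2/3}} .$$
So at most $\bigl(\frac{\ln 2}{2}+o(1)\bigr)x^{2/3}/\ln x$ such primes exceed $x$. This proves the lemma with $C=1$ for large $x$. Increasing $C$ covers the remaining values. ∎

We are ready to determine the threshold.

**Theorem III.5.** *For all $k\ge2$ and $d\ge 3k/2$,*
$$(k-1)d+\binom k2+2\ \le\ T(k,d)\ \le\ (k-1)d+\frac{k^2}2+O(k^{5/3}).$$

*Proof.* The lower bound is Corollary II.6. For the upper bound, apply Lemma III.4 with $x=k+(C+1)k^{2/3}$. We obtain a prime $q=k+O(k^{2/3})$ such that, with $m=\operatorname{ord}_q(2)$,
$$\lceil k/m\rceil\le (C+1)k^{2/3}<q-k. \tag{9}$$
Since $d\ge 3k/2$, the number $D$ of Theorem III.3 equals $d+k/2+O(k^{2/3})$. Choose
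$$N=\min\{D,\lceil 2k^{4/3}\rceil\}.$$
The length (5) is then $(k-1)d+k^2/2+O(k^{5/3})$. By Lemma III.1, it remains to check that there are fewer than $Nq$ nonzero rows.

If $N=D$, then $q\le D$ and (9) give
$$t\le D\bigl(k+\lceil k/m\rceil\bigr)<Dq=Nq .$$
Otherwise $N-k\ge k^{4/3}$ and $q-k\ge k^{2/3}$. So $(N-k)(q-k)\ge k^2$, that is, $Nq\ge k(N+q)$. The last claim of Theorem III.3 completes the proof. ∎

**Example III.6.** Let $k=100$ and $d=150$. Since 2 is a primitive root modulo $q=101$, Theorem III.3 with $N=D=201$ gives a code with $20201$ rows and $20301$ columns. Hence
$$19802\le T(100,150)\le 20201 .$$
For comparison, the lower bound of [1] is $14950$, and the padded Kautz–Singleton code of Section I has length $24950$.

The same construction matches Corollary II.7.

**Theorem III.7.** *If $k\le n\le 8d^2/9$, then $t(k,n,d)=(1+O(k^{-1/3}))\min\{n,kL\}$.*

*Proof.* The lower bound is Corollary II.7. If $\rho\le k$, then $n=\rho L\le kL$ and the identity matrix gives the upper bound.

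Suppose that $\rho>k$, so that the minimum is $kL$. Take $q$ from Lemma III.4 with $x=\rho$. Since $\rho\le 2d/3$, we have $2\rho\le L$. So the number $D$ of Theorem III.3 satisfies
$$L\le D\le L+O(\rho^{2/3}).$$
With $N=D$ the code has $Dq\ge L\rho=n$ columns, and we keep $n$ of them. Its length is at most
$$kD+q(k/m+1)=kL+O(k\rho^{2/3}+\rho).$$
As $L\ge2\rho$ and $\rho>k$, the error term is $O(k^{-1/3})\,kL$. ∎

The construction is deterministic. A direct search finds $q$ with $O(\rho^{5/3})=O(n)$ arithmetic operations, and listing the columns takes $O(kn)$ more.

**Remark III.8.** The lower bounds of [1] use only the bound on column weights, about $t/(d+1)$, that the runlength constraint implies. Under that weaker constraint, and for $d\ge k$, the Kautz–Singleton code over the least prime above $d$ accommodates $d^2$ columns in length $(1+o(1))kd$ (compare [12]). Under the runlength constraint, with $d\ge3k/2$ and $k\to\infty$, already $n=\lfloor 8d^2/9\rfloor$ columns require length $(4/3+o(1))kd$. So the two constraints differ in the leading constant.

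The condition $n\le 8d^2/9$ comes from the requirement $D\ge 2q-1$. When $d$ is very large, we can reach the whole range of Corollary II.7, at the price of explicitness. We use Kahn's form of the Frankl–Rödl–Pippenger theorem.

**Lemma III.9** ([18]). *For every integer $r\ge1$ and every $\varepsilon>0$ there is $\delta>0$ with the following property. Let the edges of an $r$-uniform hypergraph carry nonnegative weights of total $W$. Suppose that the edges through any vertex have total weight at most $1$, and those through any two distinct vertices have total weight at most $\delta$. Then there are at least $(1-\varepsilon)W$ pairwise disjoint edges.*

**Theorem III.10.** *For every $k$ there is $d_0(k)$ such that (2) holds whenever $d\ge d_0(k)$ and $k\le n\le 3d^2/2$.*

*Proof.* By Corollary II.7 and Theorem III.7, we need only show that $t(k,n,d)\le(1+O(k^{-1/3}))kL$ when $2d/3<\rho\le d$. We may assume $d\ge k$. Put
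$$\eta=k^{-1/3},\qquad d'=\lceil(1+\eta)d\rceil,\qquad h=\lceil(1+\eta)\rho\rceil,\qquad \mu=d'+\frac{h+1}2 .$$
Then $h\le d'$ and $(1+\eta)L\le\mu\le(1+\eta)L+2$.

Let $G_1,G_2,\dots$ be independent and uniform on $[d'+1,d'+h]$, so that their mean is $\mu$. Independently, choose $X_1\ge1$ with $\Pr(X_1=x)=\Pr(G_1\ge x)/\mu$. Put $X_{i+1}=X_i+G_i$ and $X=\{X_1,X_2,\dots\}$. The probabilities $u(x)=\Pr(x\in X)$ satisfy
$$u(x)=\frac{\Pr(G_1\ge x)}{\mu}+\sum_{g<x}\Pr(G_1=g)\,u(x-g).$$
By induction, $u(x)=1/\mu$ for all $x\ge1$.

Condition on $x\in X$ and let $y>x$. The walk can step to $y$ only from a point of $[y-d'-h,\,y-d'-1]$, and from such a point it does so with probability $1/h$. It visits this interval at most once, because $h\le d'$. Hence $\Pr(y\in X\mid x\in X)\le 1/h$. By the Markov property, $X$ contains a given pair with probability at most $1/(\mu h)$, and a given triple with probability at most $1/(\mu h^2)$.

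Let
$$t=\lceil (k+1)\mu+k^{2/3}h\rceil=(1+O(\eta))\,kL .$$
Since $X_1\le2\mu$ and $\operatorname{Var}G_1\le h^2/12$, Chebyshev's inequality gives $\Pr(X_k>t)\le\eta/12$.

Consider the hypergraph whose vertices are the pairs of elements of $[1,t]$. Each $k$-set $A\subseteq[1,t]$ with all gaps at least $d+1$ gives an edge, formed by the $\binom k2$ pairs in $A$. Give this edge the weight
$$\mu h\,\Pr\bigl(\{X_1,\dots,X_k\}=A\bigr).$$
The weight through a vertex is at most 1. Two distinct pairs involve at least three rows, so the weight through two vertices is at most $1/h<3/(2d)$.

For $d\ge d_0(k)$, Lemma III.9 applies with $\varepsilon=\eta/2$. The number of disjoint edges it provides is at least
$$(1-\eta/2)(1-\eta/12)\,\mu h\ \ge\ (1-\eta/2)^2(1+\eta)^2L\rho\ \ge\ n .$$
The corresponding $k$-sets pairwise share at most one element, and Lemma III.1 completes the proof. ∎

**Remark III.11.** Some restriction on $n$ is necessary in (2). Let $q\ge 2k-1$ be a prime. Padding the Kautz–Singleton code built from polynomials of degree at most two gives $q^3$ columns in length at most $(2k-1)(q+d)$. For $n=5d^2$ and $d/k\to\infty$, this yields $t(k,n,d)\le(2+o(1))kd$, whereas $kL>2.15\,kd$. We do not know whether (2) holds beyond $n=3d^2/2$. We also leave open the asymptotics of $T(k,d)$ when $d/k$ tends to a constant in $(0,3/2)$.

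The error terms disappear, for suitable parameters, when the rows are arranged on a circle. Call a $(k,n,d)$-superimposed code *cyclically constrained* if any two elements of a column are at distance at least $d+1$ in $\mathbb Z_t$.

**Theorem III.12.** *Let $q$ be an odd prime, $k=\operatorname{ord}_q(2)$, $d\ge 3(q-1)/2$ and $D=d+(q+1)/2$. The largest $n$ for which there is a cyclically constrained $(k,n,d)$-superimposed code of length $t=kD$ is exactly $qD$.*

*Proof.* For $(a,x)\in[0,D-1]\times\mathbb F_q$ and $i\in\mathbb Z$, put
$$P_i(a,x)=a+iD+\langle2^ix\rangle .$$
This sequence has gaps at least $d+1$ by Lemma III.2, and $P_{i+k}=P_i+t$. Its residues modulo $t$ therefore form a cyclically constrained column of weight $k$.

Suppose that two such columns share two residues. After shifting indices by multiples of $k$, we obtain (8) with $c_i=2^i$ and $i'\not\equiv j'\pmod k$. Since $D\ge2q-1$ and $c_{i'}\ne c_{j'}$, the argument following (8) gives $(a,x)=(a',x')$. So we have a code with $qD$ columns.

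Conversely, take any cyclically constrained code of length $t$, and a column of its core of weight $w=k+j$. The column divides $\mathbb Z_t$ into $w$ directed arcs. Call an arc private if its endpoints form a private pair.

Since $w(d+1)\le kD<\frac43k(d+1)$, we have $j<k/3$, and so $w\ge 2j+2$. There are thus $j+1$ arcs with disjoint pairs of endpoints, and one of them is private by Lemma II.4. Cutting the circle at that arc and using the lemma again, we find at least $w-2j=k-j$ private arcs.

Give an arc of length $d+1+s$ the score $\max\{q-s,0\}$. The values of $s$ along the column sum to $t-w(d+1)$. As $q\le d+1$, the private arcs of the column have total score at least
$$(k-j)q-kD+(k+j)(d+1)\ \ge\ k(q+d+1-D)=\frac{k(q+1)}2 .$$
The arcs starting at a given row have total score at most $q(q+1)/2$. Hence $n'\le t'q/k$. Since $q>k$, Lemma II.3 gives
$$n\le n'+t-t'\le tq/k=qD.\qquad∎$$

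### A. Application to zero-error Group Testing with runlength constraints

A correct NAGT algorithm need not be decoded by the covering rule of superimposed codes. All it needs is that distinct sets of at most $k$ positives give distinct outcomes. Let $g(k,n,d)$ be the least number of tests of such an algorithm on $n$ items, subject to the runlength constraint.

**Corollary III.13.** *Let $n>k\ge2$.*

1. *If $d\ge k-2$ and $n\le (k-1)d+\binom k2+2$, then $g(k,n,d)=n$.*
2. *There is an absolute constant $C'$ such that $g(k,n,d)<n$ whenever $d\ge 3(k+1)/2$ and $n\ge kd+k^2/2+C'k^{5/3}$.*
3. *If $n\le 8d^2/9$, then*
$$g(k,n,d)=\bigl(1+O(k^{-1/3})\bigr)\min\Bigl\{n,\ \frac k2\bigl(d+\sqrt{d^2+2n}\bigr)\Bigr\}.$$

*Proof.* We use the classical inequalities [6]
$$t(k,n,d)\le g(k,n,d)\le t(k+1,n,d).$$
For the first, if a column is covered by at most $k-1$ others, then adding it to them does not change the outcome. For the second, in a $(k+1,n,d)$-superimposed code the positives are exactly the columns contained in the outcome.

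Claim 1 now follows from Corollary II.6, and claim 3 from Theorem III.7. For claim 2, Theorem III.5 gives a code with parameter $k+1$, of length less than $n$, with more columns than rows. If it has more than $n$ columns, delete the surplus. If it has fewer, test each additional item in a new row of its own. In either case the number of rows stays below $n$. ∎

In particular, as $k\to\infty$ with $d\ge3(k+1)/2$, individual testing is an optimal non-adaptive algorithm up to a population of $(1+o(1))\,k(d+k/2)$ items, and it is not optimal beyond that size.
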